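\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{A Short Completeness Proof for\\ Conditional Neighbourhood Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional neighbourhood models describe what an agent would bet on
under each supposition. Van Eijck and Li proved that their calculus CN
is sound and complete for these models. They build a model out of
infinitely many copies of each world, arranged so that every subset of
a knowledge cell is definable.

This paper gives a short proof on the ordinary set of maximal
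consistent sets. One explicit rule, which gives a single world a casting
vote, defines belief for definable and undefinable propositions alike.
The argument also yields strong completeness and the finite model
property. Throughout, the strong commitment axiom of CN is taken in the
conditional form that the original proof uses.
\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this paper is to show that the logic of conditional belief
as willingness to bet can be proved complete on the textbook canonical
model.

Van Eijck and Renne \cite{ER14,ER16} represent such belief by
neighbourhoods inside an agent's knowledge cell. Van Eijck and Li
\cite{EL17} let the neighbourhoods depend on a supposition, and their main
result \cite[Theorem 2]{EL17} is that a calculus CN is sound and complete
for the resulting models. Two requirements on these models make
completeness difficult. By \emph{determinacy}, an agent never bets on both
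a proposition and its complement. By \emph{strong commitment}, if two
propositions overlap and together exhaust the possibilities, she bets on at
least one of them. Both apply to all sets of worlds, whereas the axioms
speak only of the sets that formulas define.

Here is the difficulty in miniature. Alice rolls a fair die, and our
formulas can only tell odd from even. She bets neither on odd nor on even,
so the only definable set she bets on is $\{1,\dots,6\}$. Strong commitment
requires her to bet on $\{1,2,3\}$ or on $\{3,4,5,6\}$, but no formula says
which. The usual remedy, closing under supersets \cite{Che80}, adds nothing.

The proof in \cite{EL17}, which is the only earlier one we know of, avoids
this situation by making every subset of a cell definable. It uses two
nested closure sets, infinitely many copies of each world, an existence
lemma that distributes the copies over cells, characteristic formulas for
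sets of worlds, and a second class of models that is proved equivalent to
the first.

All of this can be replaced by one rule. Call a set \emph{small} if it is
included in a definable set on which Alice does not bet, and give one world
a casting vote.
\begin{quote}
Alice bets on $Y$ iff $Y$ is not small, and either its complement is small
or $Y$ holds the casting vote.
\end{quote}
For the die, the small sets are those consisting of numbers of a single
parity. If $1$ has the casting vote, Alice bets on $\{1,2,3\}$, while odd
and even remain tied. Casting votes are an old device in the theory of
monotone Boolean functions \cite{BI95,IK93}. Our observation is that this
form of the device preserves the ties prescribed by a maximal consistent
set, and satisfies strong commitment by a single application of the
corresponding axiom.

Section~\ref{sec:cns} recalls the semantics and the calculus, correcting a
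misprint in one axiom. Section~\ref{sec:compl} contains the whole
completeness proof, and Section~\ref{sec:fin} adapts it to finite models.
Section~\ref{sec:concl} discusses related work. The appendices check
soundness and explain the misprint. No result of \cite{EL17} is assumed.

\section{Conditional Neighbourhood Semantics}\label{sec:cns}

The definitions in this section are due to van Eijck and Li \cite{EL17}.
Fix a set $P$ of proposition letters and a finite set $\Ag$ of agents. With
$p\in P$ and $a\in\Ag$, formulas are generated by
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid B_a(\phi,\phi).
\]
The formula $B_a(\phi,\psi)$ says that $a$ would bet on $\psi$ given
$\phi$. Besides the usual Boolean abbreviations, we write $K_a\phi$ for
$\neg B_a(\neg\phi,\top)$ and $\check K_a\phi$ for $\neg K_a\neg\phi$.

\begin{definition}\label{def:model}
A \emph{conditional neighbourhood model} $\M=(W,N,V)$ consists of a
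non-empty set $W$, a valuation $V:P\to\mathcal PW$, and a function
$N_a^w:\mathcal PW\to\mathcal{PP}W$ for each $a\in\Ag$ and $w\in W$. Put
$[w]_a=\{v\in W\mid N_a^v=N_a^w\}$. The following must hold for all $a$,
$w$ and $X\subseteq W$, where $E=X\cap[w]_a$:
\begin{description}
\item[(c)] every member of $N_a^w(X)$ is a subset of $E$;
\item[(ec)] if $X'\cap[w]_a=E$, then $N_a^w(X')=N_a^w(X)$;
\item[(d)] if $Y\in N_a^w(X)$, then $E-Y\notin N_a^w(X)$;
\item[(sc)] if $Y\subsetneq Z\subseteq E$ and $E-Y\notin N_a^w(X)$, then
  $Z\in N_a^w(X)$.
\end{description}
\end{definition}

Replacing $Y$ by $E-Y$ puts (sc) into an equivalent symmetric form:
\begin{description}
\item[(sc$'$)] if $Y\cup Z=E$ and $Y\cap Z\neq\emptyset$, then
  $Y\in N_a^w(X)$ or $Z\in N_a^w(X)$.
\end{description}

Let $\sem\phi$ be the set of worlds where $\phi$ is true. Letters and
Boolean connectives have their usual clauses, and
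$\M,w\vDash B_a(\phi,\psi)$ iff $\sem\psi$ includes a member of
$N_a^w(\sem\phi)$. If $Y\in N_a^w(X)$ and $Y\subsetneq Z\subseteq E$, then
(d) and (sc) give $Z\in N_a^w(X)$. Together with (c), this shows that
\begin{equation}\label{eq:truth}
\M,w\vDash B_a(\phi,\psi)\quad\text{iff}\quad
[w]_a\cap\sem\phi\cap\sem\psi\in N_a^w(\sem\phi).
\end{equation}

\begin{figure}[htbp]
\centering
\begin{tabular}{ll}
(Taut) & every instance of a propositional tautology\\
(Dist-K) & $K_a(\phi\to\psi)\to(K_a\phi\to K_a\psi)$\\
(T) & $K_a\phi\to\phi$\\
(5B) & $B_a(\phi,\psi)\to K_aB_a(\phi,\psi)$\\
(4B) & $\neg B_a(\phi,\psi)\to K_a\neg B_a(\phi,\psi)$\\
(D) & $B_a(\phi,\psi)\to\neg B_a(\phi,\neg\psi)$\\
(EC) & $K_a(\phi\leftrightarrow\psi)\to(B_a(\phi,\chi)\to B_a(\psi,\chi))$\\
(M) & $K_a(\phi\to\psi)\to(B_a(\chi,\phi)\to B_a(\chi,\psi))$\\
(C) & $B_a(\phi,\psi)\to B_a(\phi,\phi\wedge\psi)$\\
(SC) & $\neg B_a(\chi,\neg\phi)\wedge\check K_a(\chi\wedge\neg\phi\wedge\psi)
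        \to B_a(\chi,\phi\vee\psi)$\\[4pt]
(MP) & from $\phi\to\psi$ and $\phi$ infer $\psi$\\
(Nec-K) & from $\phi$ infer $K_a\phi$
\end{tabular}
\caption{The Calculus CN}\label{fig:CN}
\end{figure}

Figure~\ref{fig:CN} lists the axioms and rules. In
\cite[Figure 1]{EL17}, (SC) is printed with one-place belief operators,
which the language does not have. We state it as it is applied in
\cite[Appendix B]{EL17}; see also Appendix~\ref{app:SC} below. A set of
formulas is \emph{consistent} if CN refutes no finite conjunction of its
members.

\begin{theorem}\label{thm:main}
A formula is derivable in CN iff it is true at every world of every
conditional neighbourhood model. Moreover, every consistent set of formulas
is true at some world of such a model.
\end{theorem}

Soundness is the routine check in Appendix~\ref{app:sound}. The rest is
proved in the next section.

\section{Completeness of CN}\label{sec:compl}

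Let $W$ be the set of all maximal consistent sets, and fix a well-ordering
of $W$. Write $|\phi|=\{w\in W\mid\phi\in w\}$. For each agent $a$, divide
$W$ into \emph{$a$-cells}: two worlds share an $a$-cell iff they contain
the same formulas of the form $B_a(\phi,\psi)$.

\begin{definition}\label{def:can}
Fix an agent $a$ and an $a$-cell $U$, and let $Y\subseteq E\subseteq U$.
Call $Y$ \emph{small} in $E$ if there is a pair of formulas $(\phi,\psi)$,
called a \emph{witness}, such that
\[
E=U\cap|\phi|,\qquad Y\subseteq|\psi|,\qquad
\text{no member of $U$ contains }B_a(\phi,\psi).
\]
For $w\in U$ and $X\subseteq W$, put $E=X\cap U$, and let $N_a^w(X)$
consist of those $Y\subseteq E$ such that
\[
Y\text{ is not small in }E,\quad\text{and}\quad
\bigl(E-Y\text{ is small in }E\ \text{ or }\ \min E\in Y\bigr).
\]
Here $\min E\in Y$ counts as false when $E$ is empty. The \emph{canonical
model} is $\M=(W,N,V)$, where $V(p)=|p|$.
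\end{definition}

Every subset of a small set is small. The condition $E$ need not be
definable; if it is not, no set is small and the casting vote of $\min E$
decides everything.

\begin{lemma}\label{lem:cell}
Let $U$ be an $a$-cell and let $w\in U$.
\begin{enumerate}
\item[(i)] If $U\subseteq|\theta|$, then $K_a\theta\in w$.
\item[(ii)] Suppose $U\cap|\phi|=U\cap|\phi'|$ and
  $U\cap|\phi|\cap|\psi|\subseteq|\psi'|$. If $B_a(\phi,\psi)\in w$, then
  $B_a(\phi',\psi')\in w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Delta$ consist of the formulas in $w$ of the form
$B_a(\cdot,\cdot)$ or $\neg B_a(\cdot,\cdot)$. Every maximal consistent
extension of $\Delta$ lies in $U$, and so contains $\theta$. By
Lindenbaum's lemma, CN proves $\delta_1\to(\cdots\to(\delta_k\to\theta))$
for some $\delta_1,\dots,\delta_k\in\Delta$. Each $K_a\delta_i$ is in $w$
by (5B) or (4B), so $K_a\theta\in w$ by (Nec-K) and (Dist-K).

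(ii) By (i), $w$ contains $K_a(\phi\wedge\psi\to\psi')$ and
$K_a(\phi\leftrightarrow\phi')$. Now (C), (M) and (EC) successively put
$B_a(\phi,\phi\wedge\psi)$, $B_a(\phi,\psi')$ and $B_a(\phi',\psi')$
in~$w$.
\end{proof}

\begin{lemma}\label{lem:model}
The canonical model is a conditional neighbourhood model, and $[w]_a$ is
the $a$-cell of $w$.
\end{lemma}

\begin{proof}
Let $U$ be the $a$-cell of $w$. We first check the four conditions with $U$
in place of $[w]_a$, so that $E=X\cap U$. Conditions (c) and (ec) are built
into the definition. For (d), if $Y$ and $E-Y$ were both in $N_a^w(X)$,
neither would be small, so both would contain $\min E$.

For (sc$'$), suppose that $Y\cup Z=E$ and $v\in Y\cap Z$, but that neither
$Y$ nor $Z$ is in $N_a^w(X)$. By symmetry we may assume $\min E\in Y$. As
$Y\notin N_a^w(X)$, the set $Y$ is small. So is its subset $E-Z$, and as
$Z\notin N_a^w(X)$, the set $Z$ is small too. Take witnesses $(\phi,\psi)$
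for $Y$ and $(\phi',\psi')$ for $Z$, and consider this instance of (SC):
\[
\neg B_a(\phi,\neg\neg\psi)\wedge
\check K_a(\phi\wedge\neg\neg\psi\wedge\psi')\to
B_a(\phi,\neg\psi\vee\psi').
\]
The first conjunct is in $v$ by Lemma~\ref{lem:cell}(ii), since
$B_a(\phi,\psi)\notin v$. The second is in $v$ by (T), since
$\phi,\psi,\psi'\in v$. Hence $B_a(\phi,\neg\psi\vee\psi')\in v$. But
\[
E\cap|\neg\psi|\ \subseteq\ E-Y\ \subseteq\ Z\ \subseteq\ |\psi'|,
\]
so Lemma~\ref{lem:cell}(ii) gives $B_a(\phi',\psi')\in v$. This contradicts
the choice of $(\phi',\psi')$.

It remains to show that $[w]_a=U$. The function $N_a^w$ depends on $w$ only
through $U$, so $U\subseteq[w]_a$. Conversely, (sc$'$) with $Y=Z=U$ gives
$U\in N_a^w(W)$. If $v\in[w]_a$, then $U\in N_a^v(W)$, so $U$ is included
in the $a$-cell of $v$, and therefore $v\in U$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
In the canonical model, $\sem\theta=|\theta|$ for every formula $\theta$.
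\end{lemma}

\begin{proof}
We use induction on $\theta$. Only the case $\theta=B_a(\phi,\psi)$ needs
an argument. Let $U$ be the $a$-cell of $w$, let $E=U\cap|\phi|$, and let
$Y=E\cap|\psi|$. By Lemma~\ref{lem:model}, \eqref{eq:truth} and the
induction hypothesis, $\theta$ is true at $w$ iff $Y\in N_a^w(|\phi|)$.

If $\theta\notin w$, then no member of $U$ contains $\theta$. So $Y$ is
small, and $Y\notin N_a^w(|\phi|)$.

If $\theta\in w$, then every member of $U$ contains $\theta$, and by (D)
none contains $B_a(\phi,\neg\psi)$. So $E-Y$ is small. The set $Y$ is not
small, because a witness $(\phi',\psi')$ would satisfy
$B_a(\phi',\psi')\in w$ by Lemma~\ref{lem:cell}(ii). Hence
$Y\in N_a^w(|\phi|)$.
\end{proof}

\begin{proof}[Proof of completeness in Theorem~\ref{thm:main}]
A consistent set extends to some $w\in W$, and all its members are true at
$w$ by Lemma~\ref{lem:truth}. In particular, if $\phi$ is not derivable,
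then $\{\neg\phi\}$ is consistent, so $\phi$ fails at some world of the
canonical model.
\end{proof}

\section{Finite Models}\label{sec:fin}

This section is not needed for Theorem~\ref{thm:main}. It shows that the
same rule works when we keep only finitely many maximal consistent sets, in
which case no appeal to the well-ordering theorem is required.

\begin{theorem}\label{thm:fmp}
A consistent formula with $n$ subformulas is true at some world of a
conditional neighbourhood model with at most $2^n$ worlds. Consequently CN
is decidable.
\end{theorem}

\begin{proof}
Let $S$ be the set of subformulas of the consistent formula $\alpha$, and
let $\Sigma$ be the set of their Boolean combinations. Maximal consistent
sets that agree on $S$ also agree on $\Sigma$. Repeat the construction of
Section~\ref{sec:compl} with three changes:
\begin{itemize}
\item $W$ contains just one maximal consistent set from each class of the
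  relation ``agree on $S$'', so it has at most $2^n$ members;
\item two members of $W$ share an $a$-cell iff they agree on the formulas
  $B_a(\phi,\psi)$ that lie in $S$;
\item witnesses are pairs of formulas from $\Sigma$.
\end{itemize}

Lemma~\ref{lem:cell}(i) now holds for $\theta\in\Sigma$. Indeed, keep in
$\Delta$ only the formulas $B_a(\phi,\psi)$ and $\neg B_a(\phi,\psi)$ of
$w$ with $B_a(\phi,\psi)\in S$. A maximal consistent extension of $\Delta$
agrees on $\Sigma$ with some $v\in W$. This $v$ lies in $U$, so the
extension contains $\theta$, and the proof continues as before. Part (ii)
follows for $\phi,\phi',\psi,\psi'\in\Sigma$.

The proof of Lemma~\ref{lem:model} is unchanged. Worlds are still maximal
consistent in the full language, and Lemma~\ref{lem:cell}(ii) is applied
only to Boolean combinations of formulas from witnesses. The proof of
Lemma~\ref{lem:truth} is unchanged for $\theta\in S$. It needs the members
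of a cell to agree only on $\theta$ itself, and the witnesses
$(\phi,\psi)$ and $(\phi,\neg\psi)$ that it supplies come from $\Sigma$.
Some member of $W$ contains $\alpha$, and $\alpha$ is true there.

By soundness, it follows that consistency of $\alpha$ can be decided by
inspecting all models with at most $2^n$ worlds. Up to isomorphism, and
ignoring letters absent from $\alpha$, there are finitely many of them.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

In Section~\ref{sec:compl} we proved the completeness theorem of van Eijck
and Li by stating outright which undefinable propositions an agent
believes. As definability of all subsets is no longer needed, one model
serves for all consistent sets. This gives strong completeness, and
Section~\ref{sec:fin} gives finite models. Neither is stated in
\cite{EL17}.

Two ingredients are shared with the original proof.
Lemma~\ref{lem:cell}(i) is the standard existence argument of modal logic,
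and a version of it occurs in \cite[Appendix B]{EL17}. The recovery of
cells from neighbourhoods at the end of Lemma~\ref{lem:model} follows the
idea of \cite[Appendix A]{EL17}. The step that we remove, naming arbitrary
sets of worlds by formulas, is also used by van Eijck and Renne \cite{ER14}
for the unconditional beliefs of a single agent.

Definition~\ref{def:can} adapts a known construction. If $f$ is a monotone
Boolean function with dual $f^d$, and $f\le f^d$, then
$f\vee(x\wedge f^d)$ is monotone and self-dual for any variable $x$; see
the work of Ibaraki and Kameda \cite{IK93} and of Bioch and Ibaraki
\cite{BI95}. If $f(Y)$ says that $E-Y$ is small and $x$ says that
$\min E\in Y$, our rule is $f^d\wedge(f\vee x)$. This is the same function
when $f\le f^d$. In our setting that inequality fails exactly at the ties,
and the rule leaves both sides of a tie unbelieved. Conditions close to (d)
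and (sc) also occur in the majority spaces of Pacuit and Salame
\cite{PS04}.

Extending neighbourhoods from definable sets to all sets is a familiar
problem. Surendonk \cite{Sur97} solved it for logics whose axioms have no
nested modalities, and Forster and Schr\"oder \cite{FS20} gave a
coalgebraic treatment. Those theorems do not directly cover CN, because of
(5B) and (4B). It would be interesting to find an explicit rule for
extensions of CN that connect different suppositions, such as the Sure
Thing Principle discussed in \cite{EL17}. Our rule treats each supposition
separately.

\appendix

\section{Soundness of CN}\label{app:sound}

Take any conditional neighbourhood model, and let $E=X\cap[w]_a$. If
$E\neq\emptyset$, then (sc$'$) with $Y=Z=E$ gives $E\in N_a^w(X)$. If
$E=\emptyset$, then (d) gives $E\notin N_a^w(X)$. So by \eqref{eq:truth},
$B_a(\phi,\top)$ is true at $w$ iff $\sem\phi$ meets $[w]_a$. Equivalently,
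\[
\M,w\vDash K_a\phi\quad\text{iff}\quad[w]_a\subseteq\sem\phi .
\]
Since $w\in[w]_a$, this accounts for (Dist-K), (T) and (Nec-K), while
(Taut) and (MP) are immediate. Axioms (5B) and (4B) hold because
$N_a^v=N_a^w$ for all $v\in[w]_a$. Axiom (EC) follows from (ec), axioms (M)
and (C) from (c) and the truth clause for $B_a$, and (D) from (d) and
\eqref{eq:truth}.

For (SC), put $E=[w]_a\cap\sem\chi$, $Y=E\cap\sem\phi$ and
$Z=E\cap\sem{\phi\vee\psi}$. The antecedent says that
$E-Y\notin N_a^w(\sem\chi)$ and $Y\subsetneq Z$. By (sc) we get
$Z\in N_a^w(\sem\chi)$, which is the consequent.

\section{The Form of Axiom (SC)}\label{app:SC}

Figure 1 of \cite{EL17} displays (SC) as
\[
\check B_a\phi\wedge\check K_a(\neg\phi\wedge\psi)\to B_a(\phi\vee\psi).
\]
This is the unconditional principle of \cite{ER14}, where $\check B$
abbreviates $\neg B\neg$. When (sc) is verified in
\cite[Appendix B]{EL17}, the axiom is used to pass from
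$\neg B_a(\chi,\neg\phi)$ and $\check K_a(\chi\wedge\neg\phi\wedge\psi)$ to
$B_a(\chi,\phi\vee\psi)$. That is the form in our Figure~\ref{fig:CN}. The
two other obvious readings would make the theorem false.

First, inserting $\chi$ into the belief operators but not under
$\check K_a$ is unsound. With $\chi=\phi=\bot$ and $\psi=\top$, the
antecedent is true everywhere and the consequent nowhere.

Second, allowing only $\chi=\top$ is incomplete. Let $W=\{1,2,3,4\}$, and
for all $a$ and $w$ put $N_a^w(W)=\{Y\subseteq W\mid1\in Y\}$,
$N_a^w(\emptyset)=\emptyset$, and $N_a^w(X)=\{X\}$ for every other $X$. This
structure satisfies (c), (ec), (d) and \eqref{eq:truth}. It also satisfies
(sc) for $X=W$, and $X\in N_a^w(X)$ iff $X\neq\emptyset$. By the argument
of Appendix~\ref{app:sound}, all theorems of the restricted calculus are
true throughout it. But if $\chi,\phi,\psi$ are letters with values
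$\{1,2,3\}$, $\{1\}$ and $\{2\}$, the corresponding instance of our (SC) is
false. That instance is valid in conditional neighbourhood models, yet not
derivable in the restricted calculus.

\end{document}
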